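# Sharp Error Thresholds for Polynomial-Time Correlation Matching with Fixed Families of Discrete Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NORTA method fits a normal copula to given marginals and a target matrix of rank or linear correlations. In more than two dimensions it can miss a feasible target. We study the smallest worst-case entrywise error that any polynomial-time method can guarantee over all dimensions. The marginals come from an arbitrary fixed finite family of nondegenerate distributions, with finite variances in the linear case; their supports may be infinite. To each such family we attach a number $\Delta$, and we give a polynomial-time method with error at most $\Delta+\eta$ for any fixed $\eta>0$. Unless NP = RP, no polynomial-time method has error below $\Delta$, even on exactly feasible targets. This lower bound relies on zero-knowledge proofs and on the construction in a recent preprint proving the Unique Games Conjecture. For families of binary marginals, and for a single marginal with a symmetric score, $\Delta$ is approached by mixtures of NORTA vectors that require no root finding. For a common Bernoulli or Poisson marginal whose mean tends to zero, $\Delta$ tends to an explicit constant near 0.174, while every normal copula misses one feasible target by more than 0.21. We also give a simple method with error below 0.4 for all marginals and all feasible targets. For linear correlation, the corresponding worst-case error of the best normal copula is 1.

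**Key Words:** Correlation; copula; discrete distribution; simulation; semidefinite programming; computational complexity.

## 1 Introduction

This paper asks how accurately a discrete multivariate distribution can be fitted to given marginals and correlations when the work must be polynomial in the dimension. We begin with the usual approach.

Let $F_1,\dots,F_d$ be the marginals and $\Phi$ the standard normal distribution function. The NORTA model is

$$\mathbf Z\sim N(\mathbf 0,\mathbf R),\qquad X_i=F_i^{-1}(\Phi(Z_i)),\quad i=1,\dots,d, \tag{1}$$

where $\mathbf R$ is a correlation matrix. One wants the rank correlations $\mathrm{Corr}(F_i(X_i),F_j(X_j))$, or the linear correlations $\mathrm{Corr}(X_i,X_j)$, to equal the entries of a target $\mathbf T$. This gives one equation for each $R_{ij}$. Avramidis, Channouf and L'Ecuyer (2006) analyzed these equations for discrete marginals and gave fast derivative-based solvers. Avramidis (2014) developed error control for unbounded supports.

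When $d>2$, the roots need not form a positive semidefinite matrix. This can happen even if $\mathbf T$ is *feasible*, meaning that some vector with the given marginals has these correlations. The customary remedy is to move to a nearby correlation matrix, and the evidence for it is experimental (Ghosh and Henderson, 2003). Two questions follow. How large an error must an efficient method accept? Is the normal copula the right model for keeping that error small?

Earlier work answers related questions. For continuous marginals and rank correlation, the choice $\mathbf R=\mathbf T$ has error below 0.019 (see Embrechts et al., 2002). In that setting, every correlation matrix is feasible if and only if $d\le9$; see Wang et al. (2019) and Wang and Zhang (2026). The chessboard method of Ghosh and Henderson (2002) reaches targets that NORTA misses, but its linear program has size exponential in $d$. For binary marginals, where (1) is the model of Emrich and Piedmonte (1991), deciding exact feasibility is NP-complete (Pitowsky, 1991; Caprara et al., 2026). Ullman and Vadhan (2011) showed, under a cryptographic assumption, that private synthetic binary data cannot be generated efficiently with bivariate marginals correct to some small constant. None of these results identifies the best error for given discrete marginals.

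Our main contribution is to identify it (Theorem 2). For any finite family of marginals, we define a threshold $\Delta$ by a variational problem that involves only two coordinates at a time. Semidefinite programming attains the threshold up to any fixed tolerance, with exact marginals. Unless NP = RP, no polynomial-time method does better. The result extends to many infinite families (Corollary 1).

A second contribution is a simple form of the optimal method when the marginals are binary, with possibly different means, or share one symmetric score (Theorem 3). One takes $\mathbf R=\mathbf T$ and randomizes the marginals in (1) through a common factor. We use this to evaluate $\Delta$ for rare events, and we show by examples that no choice of $\mathbf R$ in (1) is as accurate.

The plan of matching a semidefinite relaxation with a long-code test is due to Raghavendra (2008), and our test is modeled on that of Khot et al. (2007). Their theorems concern an average payoff. Our reduction must instead write down every entry of an exactly feasible matrix without knowing a vector that realizes it. We do this with the zero-knowledge proofs of Gur et al. (2024); Broadbent and Grilo (2022) used simulation in a similar way for a quantum consistency problem. Random thresholds appear in the rounding schemes of Lewin et al. (2002) and Austrin (2010). Thresholds that preserve means appear in Raghavendra and Tan (2012) and Austrin and Stanković (2019). Our lower bound uses the construction in the preprint of OpenAI (2026), as explained in Proposition 1. The error guarantees, Theorem 3 and the examples depend neither on that preprint nor on a complexity assumption.

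Section 2.1 collects definitions and known results, and Section 2.2 states the main theorem. Section 2.3 proves the lower bound, and Section 2.4 treats binary and symmetric marginals. Section 3 describes three methods, and Section 4 compares them with NORTA.

## 2 Mathematical properties

### 2.1 Background

A *score* is a nondecreasing function $h$ on $(0,1)$ with $\int h=0$ and $\int h^2=1$. The rank score of a nondegenerate marginal $F$ is the standardized version of $F\circ F^{-1}$. Its linear score, defined when the variance is finite, is the standardized version of $F^{-1}$.

Call $\mathbf U$ a *uniform vector* if each coordinate is uniform on $(0,1)$. If $X$ has distribution $F$ and $\xi$ is an independent uniform variable, the *distributional transform* $U=F(X-)+\xi[F(X)-F(X-)]$ is uniform and satisfies $F^{-1}(U)=X$. Thus any $\mathbf X$ with marginals $F_i$ is represented by a uniform vector, and its correlation matrix is

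$$\mathbf M(\mathbf U)=\big(\mathbb E[h_i(U_i)h_j(U_j)]\big)_{i,j}.$$

These matrices form a convex set. The correlation of two scores ranges over $[r^-,r^+]$, where

$$r^-=\int_0^1h(u)h'(1-u)\,du<0,\qquad r^+=\int_0^1h(u)h'(u)\,du>0.$$

For uniform $U,U'$ and functions of $L^2$ norm at most one, the Cauchy–Schwarz inequality gives

$$\big|\mathbb E[h(U)h'(U')]-\mathbb E[\tilde h(U)\tilde h'(U')]\big|\le\|h-\tilde h\|_2+\|h'-\tilde h'\|_2. \tag{2}$$

Fix a finite set $\mathcal H$ of scores. Divide $(0,1)$ into $m$ equal cells, and identify functions on $[m]=\{1,\dots,m\}$ with step functions. Let $h^{(m)}$ be the function of cell averages of $h$. Then $|h^{(m)}|\le\sqrt m$, and $\epsilon_m=\max_{h\in\mathcal H}\|h-h^{(m)}\|_2$ tends to zero.

An *instance* consists of scores $h_1,\dots,h_d\in\mathcal H$ and a rational symmetric matrix $\mathbf T$ with unit diagonal. Write $\|\cdot\|$ for the largest absolute entry of a matrix, and put $\mathrm{dist}(\mathbf T)=\inf_{\mathbf U}\|\mathbf M(\mathbf U)-\mathbf T\|$.

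A *method* assigns a uniform vector to each instance. Its *worst-case error* is the supremum of $\|\mathbf M(\mathbf U)-\mathbf T\|$ over feasible instances of all dimensions. The method is *polynomial-time* if the following holds for every fixed $m$ and $\zeta>0$: given a feasible instance, a randomized polynomial-time algorithm returns $\mathbf A\in[m]^d$ that can be coupled with $\mathbf U$ so that $P[A_i\ne\lceil mU_i\rceil]\le\zeta$ for each $i$. This asks only for generation to a fixed precision.

We also need polynomial expansions. Fix an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{m-1}$ of the functions on $[m]$ under the uniform law. For a finite set $\Gamma$, expand $f:[m]^\Gamma\to\mathbb R$ as $f(x)=\sum_\alpha\hat f(\alpha)\prod_{t\in\Gamma}\chi_{\alpha_t}(x(t))$. Let $|\alpha|$ count the nonzero entries of $\alpha$, and define

$$I_t^k(f)=\sum_{\alpha_t\ne0,\ |\alpha|\le k}\hat f(\alpha)^2,\qquad Q_\gamma[f](z)=\sum_\alpha(1-\gamma)^{|\alpha|}\hat f(\alpha)\prod_{t:\alpha_t\ne0}z_{\alpha_t,t}.$$

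The influence $I_t^k$ is convex in $f$. If $0\le f\le1$, then $I_t^k(f)\le1$ and $\sum_tI_t^k(f)\le k$. Throughout, $(Y,Y_\rho)$ denotes a standard normal pair with correlation $\rho$.

**Theorem 1**

1. *Let $Z,Z'$ be jointly normal, each standard in $\mathbb R^N$, with a cross-covariance matrix of operator norm at most $\rho\le1$. For square-integrable $f_1,f_2$, let $f_l^*$ be nondecreasing on $\mathbb R$ with $f_l^*(Y)$ distributed as $f_l(Z)$. Then*
$$\mathbb E[f_1^*(Y)f_2^*(Y_{-\rho})]\le\mathbb E[f_1(Z)f_2(Z')]\le\mathbb E[f_1^*(Y)f_2^*(Y_\rho)].$$
2. *For all $m\ge2$ and $\gamma,\theta\in(0,1)$, there are $k$ and $\tau>0$, independent of $\Gamma$, with the following property. If $f:[m]^\Gamma\to[0,1]$ has $\max_tI_t^k(f)\le\tau$, and $Z$ has independent standard normal entries, then the negative part of $Q_\gamma[f](Z)$ has second moment at most $\theta$.*

*Proof.* For cross-covariance $\rho I$ and indicator functions, the upper bound in part 1 is the theorem of Borell (1985). Hoeffding's covariance identity extends it to square-integrable functions.

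For a general cross-covariance $B$ and $\rho>0$, take an orthogonal $2N\times2N$ matrix $O$ with upper left block $B/\rho$. Let $W,W'$ be standard in $\mathbb R^{2N}$ with cross-covariance $\rho I$. The first $N$ coordinates of $W$ and of $O^{\mathsf T}W'$ have the law of $(Z,Z')$, so the previous case applies. Replacing $f_2$ by $-f_2$ gives the lower bound.

Part 2 is the qualitative form of the invariance principle of Mossel et al. (2010, Theorem 3.20). □

A *translation game* over $\Gamma=\mathbb F_2^s$ is a bipartite graph on $\mathcal V\cup\mathcal W$ whose edges $(v,w,c)$ carry elements $c\in\Gamma$. A labeling $\ell$ of the vertices satisfies such an edge if $\ell(w)=\ell(v)+c$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

**Proposition 1** *For all $\varepsilon,\delta\in(0,1/2)$, there are a group $\Gamma=\mathbb F_2^s$, a polynomial-time map from 3SAT formulas to translation games over $\Gamma$, and a randomized polynomial-time simulator, such that:*

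*(a) An unsatisfiable formula gives a game of value at most $\delta$.*

*(b) A satisfiable formula gives a game with a random labeling $\ell$ that always satisfies a fraction at least $1-\varepsilon$ of the edges. Given only the formula and vertices $w,w'$, the simulator samples from the law of $(\ell(w),\ell(w'))$.*

*Proof.* Call a reduction between constraint systems *local* if its completeness proof assigns to each new variable an explicit function of a bounded number of old variables. Local reductions compose. We combine three known constructions.

First, Gur et al. (2024, Theorem 2 and Definition 2.11) give a probabilistically checkable proof for 3SAT of polynomial length. Its nonadaptive verifier uses logarithmically many random bits, reads a bounded number of proof bits, and has soundness $1/2$. For a satisfiable formula of size $N$, there is a random proof that is always accepted, and any $N$ of its bits can be sampled exactly, in polynomial time, from the formula alone.

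Second, Håstad (2001) reduces such a constraint system to weighted parity equations on three variables, with completeness arbitrarily near 1 and soundness arbitrarily near $1/2$. This reduction is local. Its variables are copies of proof bits, auxiliary variables for single constraints, and long-code entries for bounded sets of these.

Third, OpenAI (2026) proves its Theorem 1.1 by reducing these parity systems to bipartite translation games with completeness $1-\varepsilon$ and soundness $\delta$; see Section 1.4 of that paper. Its soundness argument depends on the formula only through the gap of the parity system. A vertex of its first game is represented by an affine map of the variables in a bounded number of equations. The completeness proof labels the vertex by evaluating that map and applying a fixed function. The remaining steps round weights, subdivide edges, and take a fixed parallel power. They respectively keep labels, translate them, and form bounded tuples of them. So this reduction is local too.

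In the composition, each label is an explicit function of a bounded number of bits of the random proof. To sample two labels, simulate those bits and evaluate the functions. □

**Remark 1** Locality is a feature of the construction in OpenAI (2026), and is not asserted in the statement of its Theorem 1.1. We rely on that construction and its analysis as cited, and only through Proposition 1.

### 2.2 Latent normal rules and the threshold

We generalize (1) by giving each coordinate several normal variables, a common factor, and private randomness.

A *rule* $\psi$ consists of integers $m\ge2$ and $n\ge1$, a random common factor $\omega$, and measurable maps $\psi_h(\omega,z,\xi)\in(0,1)$ for $h\in\mathcal H$, where $z\in\mathbb R^{(m-1)\times n}$ and $\xi\in(0,1)$. We require $\psi_h(\omega,Z,\xi)$ to be uniform when $Z$ is standard normal, $\xi$ is uniform, and $\omega,Z,\xi$ are independent. There is no loss in taking $\omega$ uniform, or in allowing several private uniforms.

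For a pair $(U,U')$ with copula $C$, put

$$r(h,h';C)=\mathbb E[h(U)h'(U')],\qquad B(C)=\big(\mathbb E[\chi_a(U)\chi_b(U')]\big)_{1\le a,b<m}.$$

Let $(Z,Z')$ consist of $n$ independent jointly normal pairs of standard columns, each pair with cross-covariance $B(C)$. With $\omega,\xi,\xi'$ independent of these and of each other, define

$$r_\psi(h,h';C)=\mathbb E\big[h(\psi_h(\omega,Z,\xi))\,h'(\psi_{h'}(\omega,Z',\xi'))\big].$$

The error of the rule and the *threshold* of $\mathcal H$ are

$$e(\psi)=\sup_{h,h',C}|r(h,h';C)-r_\psi(h,h';C)|,\qquad\Delta(\mathcal H)=\inf_\psi e(\psi). \tag{3}$$

This definition involves neither the dimension $d$ nor computation.

**Theorem 2** *Let $\mathcal H$ be a finite set of scores.*

*(a) For every $\eta>0$, there is a polynomial-time method such that, on every instance, feasible or not,*
$$\|\mathbf M(\mathbf U)-\mathbf T\|\le\mathrm{dist}(\mathbf T)+\Delta(\mathcal H)+\eta.$$

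*(b) Unless NP = RP, every polynomial-time method has worst-case error at least $\Delta(\mathcal H)$ on feasible instances.*

Part (b) is proved in Section 2.3 and part (a) in Section 3.

**Corollary 1** *Let $\mathcal H$ be totally bounded in $L^2$, and suppose that the cell averages of the input scores are available to any fixed accuracy. Then Theorem 2 holds with $\Delta(\mathcal H)$ defined as the supremum of the thresholds of its finite subsets.*

*Proof.* Part (b) is inherited from the finite subsets. For part (a), fix a finite $\eta$-net in $\mathcal H$. Cell averages converge uniformly on $\mathcal H$, so we can replace each input score by a net point within $2\eta$ of it. Apply Theorem 2(a) to the net. By (2), the replacement changes both $\mathrm{dist}(\mathbf T)$ and $\mathbf M(\mathbf U)$ by at most $4\eta$, and $\eta$ is arbitrary. □

Monotone functions with uniformly bounded fourth moments form a totally bounded set in $L^2$. For linear correlation, the corollary therefore covers any family of bounded kurtosis.

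For rank correlation, it covers all marginals whose largest mass is at most a fixed $1-c<1$. Indeed, such an $F$ takes a value in $[c/2,1-c/2]$. For independent copies of $X$, this gives $\mathbb E|F(X)-F(X')|=2P[X'<X''\le X]\ge(c/2)^3$, so the rank scores are uniformly bounded.

### 2.3 A lower bound on exactly feasible targets

**Proposition 2** *Fix a finite $\mathcal H$ and $\eta\in(0,1)$. There is a randomized polynomial-time algorithm that, given a 3SAT formula, either rejects or outputs an instance, such that:*

*(a) If the formula is satisfiable, a feasible instance is output with probability at least 0.9.*

*(b) If the formula is unsatisfiable, every output satisfies $\mathrm{dist}(\mathbf T)\ge\Delta(\mathcal H)-\eta$.*

*Proof.* **Constants.** Take a rational $\beta\in(0,\eta/20]$ and an integer $m\ge2$ with $\epsilon_m\le\beta$. Choose $\theta\in(0,1)$ so small that $\lambda=2m\sqrt{2\theta}$ satisfies

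$$\sqrt m\,\big(\lambda+\sqrt{2\lambda}\big)\le\beta. \tag{4}$$

Take $k,\tau$ from part 2 of Theorem 1 with $\gamma=\beta$, and put $L=2km|\mathcal H|/\tau$. Apply Proposition 1 with $\varepsilon=\beta$ and $\delta\le\theta\tau/(2L)$. We may make $q=|\Gamma|$ any larger fixed power of 2 by appending zeros to all labels and translations. This does not change the value of the game.

The convex hull of the permutations of the nonzero vector $h^{(q)}$ has full dimension in the hyperplane of zero-sum vectors. We can therefore choose a doubly stochastic matrix $D_h$ such that $\bar h=D_hh^{(q)}$ is rational and $\|\bar h-h^{(q)}\|_2\le1/q$. Note that $\|\bar h\|_2\le1$.

For $x\in[m]^\Gamma$, let $\sigma_x:\Gamma\to[q]$ be a bijection that ranks the entries of $x$ in nondecreasing order. Put $y_{h,x}(t)=\bar h(\sigma_x(t))$.

As $q\to\infty$, we have $\bar h\to h$ in $L^2$. For uniform $x$, the step function formed by the sorted values $h^{(m)}(x(t))$ tends to $h^{(m)}$ in mean square, by the law of large numbers. So we can fix $q$ such that, for all $h\in\mathcal H$ and independent uniform $x,t$,

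$$\|\bar h\|_2^2\ge1-\beta,\qquad\Big(\mathbb E\big[(y_{h,x}(t)-h^{(m)}(x(t)))^2\big]\Big)^{1/2}\le2\beta. \tag{5}$$

**The instance.** A random *wedge* is obtained by drawing $v\in\mathcal V$ with probability proportional to its degree, and then two independent uniform edges $(v,w,c)$ and $(v,w',c')$ at $v$.

For each pair $w,w'\in\mathcal W$, run the simulator polynomially many times. Let $\hat P_{ww'}=\hat P_{w'w}$ be the empirical law of the sum of its two outputs, with $\hat P_{ww}$ the point mass at zero. Reject if the mean of $\hat P_{ww'}(c+c')$ over wedges is below $1-3\beta$.

Otherwise, create a coordinate $i=(w,h,x)$, with score $h$, for each $w\in\mathcal W$, $h\in\mathcal H$ and $x\in[m]^\Gamma$. For $j=(w',h',x')$, put

$$T^0_{ij}=\sum_{b\in\Gamma}\hat P_{ww'}(b)\,\frac1q\sum_{t\in\Gamma}y_{h,x}(t)\,y_{h',x'}(t+b). \tag{6}$$

Output $T_{ij}=(1-\beta)T^0_{ij}$ for $i\ne j$, and $T_{ii}=1$. Each inner average in (6) lies in $[-1,1]$. Together with (5), this gives $\|\mathbf T-\mathbf T^0\|\le\beta$.

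**The satisfiable case.** Let $\kappa\in(0,1]$ be the minimum of $|r^\pm|$ over pairs of scores in $\mathcal H$. If $\mathbf E$ is symmetric, has zero diagonal, and satisfies $\sum_{i<j}|E_{ij}|\le\kappa$, then $\mathbf I+\mathbf E$ is feasible. To see this, select at most one pair, choosing $(i,j)$ with probability $|E_{ij}|/|r^\pm|$, where the sign is that of $E_{ij}$. Set $U_j=U_i$ or $U_j=1-U_i$ accordingly, and make everything else independent.

Let $P_{ww'}$ be the true law of $\ell(w)+\ell(w')$. By Hoeffding's inequality, polynomially many runs ensure that, with probability at least 0.9,

$$\|\hat P_{ww'}-P_{ww'}\|_1\le\beta\kappa/d^2\quad\text{for all }w,w'.$$

Assume this event. Both edges of a wedge are satisfied with probability at least $1-2\beta$, so the algorithm does not reject.

Add one independent uniform element of $\Gamma$ to all labels, obtaining $\tilde\ell$. Given $\tilde\ell$, and independently for each $i=(w,h,x)$, draw a cell in $[q]$ from row $\sigma_x(\tilde\ell(w))$ of $D_h$. Then draw $U_i$ uniformly in that cell.

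Since $\tilde\ell(w)$ is uniform and $D_h$ is doubly stochastic, $\mathbf U$ is a uniform vector. Off the diagonal, $\mathbf M=\mathbf M(\mathbf U)$ is given by (6) with $P$ in place of $\hat P$. Hence

$$\mathbf T=(1-\beta)\mathbf M+\beta(\mathbf I+\mathbf E),\qquad|E_{ij}|=\frac{1-\beta}{\beta}\,|T^0_{ij}-M_{ij}|\le\frac{\kappa}{d^2}\quad(i\ne j),$$

where $\mathbf E$ has zero diagonal. By convexity, $\mathbf T$ is exactly feasible. This proves (a).

**The unsatisfiable case: averages of the target.** Fix $h,h'$ and a copula $C$, and let $\mu$ be the law on $[m]^2$ induced by $C$. Draw a wedge. Independently, draw the pairs $(x(t),x'(t))$, $t\in\Gamma$, as independent samples from the mixture that gives weight $(1-\beta)^2$ to $\mu$ and the rest to the uniform law. Write $x^c(t)=x(t+c)$. For a $d\times d$ matrix $\mathbf N$, define

$$\mathcal A(\mathbf N)=\mathbb E\big[N_{(w,h,x^c),\,(w',h',x'^{c'})}\big].$$

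We evaluate $\mathcal A(\mathbf T)$ by three replacements.

- Replacing $\mathbf T$ by $\mathbf T^0$ costs at most $\beta$.
- Replacing $\hat P_{ww'}$ by the point mass at $c+c'$ costs at most $6\beta$, because the algorithm did not reject.
- Replacing the two factors $y$ as in (5) costs at most $4\beta$.

What remains is

$$\mathbb E\big[h^{(m)}(x(t+c))\,h'^{(m)}(x'(t+c))\big]=(1-\beta)^2\,\mathbb E_\mu\big[h^{(m)}h'^{(m)}\big].$$

This is within $2\beta+2\epsilon_m$ of $r(h,h';C)$. Thus

$$|\mathcal A(\mathbf T)-r(h,h';C)|\le15\beta. \tag{7}$$

**The unsatisfiable case: from a vector to a rule.** Let $\mathbf U$ be any uniform vector indexed by our coordinates. For $a\in[m]$, define the random functions

$$f_{w,h,a}(x)=1\{\lceil mU_{(w,h,x)}\rceil=a\},\qquad f_{v,h,a}(x)=\mathbb E_{(w,c)\mid v}\big[f_{w,h,a}(x^c)\big].$$

Fix a realization of $\mathbf U$. Call $v$ *exceptional* if $I_t^k(f_{v,h,a})>\tau$ for some $t,h,a$, and give it such a $t$ as its label. By convexity, a fraction at least $\tau/2$ of the edges at an exceptional $v$ have $I^k_{t+c}(f_{w,h,a})\ge\tau/2$.

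For each $w$, at most $L$ elements of $\Gamma$ have influence at least $\tau/2$ in some $f_{w,h,a}$. Label $w$ by one of them at random, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $P[v\text{ exceptional}]\,\tau/(2L)$. Since the value is at most $\delta$, we get $P[v\text{ exceptional}]\le\theta$ for every realization.

Now take $\omega=(\mathbf U,v)$ and $n=q$, and write $Q_{h,a}=Q_\beta[f_{v,h,a}](Z)$. Then

$$\sum_aQ_{h,a}=1,\qquad\mathbb E[Q_{h,a}]=\frac1m,\qquad\mathbb E\big[(Q_{h,a}^-)^2\big]\le2\theta.$$

The second identity holds because $\mathbf U$ is a uniform vector. For the inequality, use part 2 of Theorem 1 when $v$ is not exceptional, and $\mathbb E[Q_{h,a}^2\mid\omega]\le1$ when it is.

Define the probability vector $\pi_{h,a}=Q_{h,a}^+/\sum_bQ_{h,b}^+$. We have $\sum_a|\pi_{h,a}-Q_{h,a}|\le2\sum_aQ_{h,a}^-$, and the right side has $L^2$ norm at most $\lambda$.

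Using private randomness, draw a cell from $\pi_h$. Its unconditional law is within $\lambda/2$ of uniform in total variation. Hence a fixed Markov kernel on $[m]$ makes it exactly uniform while changing it with probability at most $\lambda/2$. Let $\psi_h$ be uniform in the resulting cell. This defines a rule, and the rule does not depend on $C$.

The kernel changes the conditional cell law, given $(\omega,Z)$, by an $\ell_1$ distance whose $L^2$ norm is at most $\sqrt{2\lambda}$. By (4), $\mathbb E[h(\psi_h)\mid\omega,Z]$ is therefore within $\beta$ in $L^2$ of

$$\sum_ah^{(m)}(a)Q_{h,a}=Q_\beta[H_{v,h}](Z),\qquad\text{where }H_{v,h}(x)=\mathbb E_{(w,c)\mid v}\big[h^{(m)}(U_{(w,h,x^c)})\big].$$

Both variables have $L^2$ norm at most one, by Jensen's inequality. Furthermore,

$$\mathbb E\big[Q_\beta[H_{v,h}](Z)\,Q_\beta[H_{v,h'}](Z')\big]=\mathbb E\big[H_{v,h}(x)H_{v,h'}(x')\big].$$

To verify this, expand both sides. For a pair of monomials, a position $t$ contributes the factor $(1-\beta)^2B(C)_{ab}$ if its indices $a,b$ are both nonzero, the factor 1 if both vanish, and 0 otherwise.

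By (2), the right side is within $2\epsilon_m$ of $\mathcal A(\mathbf M(\mathbf U))$. Consequently,

$$|r_\psi(h,h';C)-\mathcal A(\mathbf M(\mathbf U))|\le4\beta. \tag{8}$$

Inequalities (7) and (8) hold for all $h,h',C$, and $\mathcal A$ is an average of entries. So $\Delta(\mathcal H)\le e(\psi)\le\|\mathbf T-\mathbf M(\mathbf U)\|+19\beta$, which proves (b). □

*Proof of Theorem 2(b).* Suppose that a polynomial-time method has worst-case error $e<\Delta(\mathcal H)-2\eta$ for some $\eta>0$. Choose $m$, and then $\zeta$, so that $2\epsilon_m+13m\zeta<\eta$.

Given a formula, run the algorithm of Proposition 2. If it outputs an instance, generate polynomially many independent copies of $\mathbf A$, and reject if the generator overruns its time bound or returns an invalid output. Accept if both of the following hold:

- Each coordinate has an empirical law within $2\zeta$ of uniform in total variation.
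- For $i\ne j$, the sample mean of $h_i^{(m)}(A_i)h_j^{(m)}(A_j)$ is within $e+2\epsilon_m+5m\zeta$ of $T_{ij}$.

The products are bounded by $m$. On a feasible instance, their expectations are within $e+2\epsilon_m+4m\zeta$ of the targets, so the test accepts with probability at least 0.9. Fixed rational approximations of the constants suffice here.

Conversely, suppose that the test accepts. Start from the empirical joint law, and alter each coordinate with probability at most $2\zeta$ to make it uniform on $[m]$. Then spread the coordinates independently over their cells. This changes each mean product by at most $8m\zeta$, so $\mathrm{dist}(\mathbf T)<e+\eta<\Delta(\mathcal H)-\eta$.

An unsatisfiable formula is thus never accepted, and a satisfiable one is accepted with probability at least 0.81. Hence NP = RP. □

### 2.4 Binary and symmetric marginals

The rules in (3) may use many normal variables per coordinate. In two important cases, one is enough.

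A *mixing scheme* $g$ consists of a common factor $\omega$ and functions $g_h(\omega,y)$, nondecreasing in $y\in\mathbb R$, such that $g_h(\omega,Y)$ has the law of $h(U)$ for uniform $U$. In terms of marginals, we write each $F$ as the mean of a random distribution function $F_\omega$ and set $X=F_\omega^{-1}(\Phi(Y))$. Define

$$r_g(h,h';\rho)=\mathbb E[g_h(\omega,Y)g_{h'}(\omega,Y_\rho)],\qquad e(g)=\max_{h,h'}\ \max_{r^-\le\rho\le r^+}|\rho-r_g(h,h';\rho)|.$$

The Hermite expansion in $y$ shows that $r_g$ is a power series in $\rho$ whose coefficients have absolute sum at most one. It is therefore continuous on $[-1,1]$, and

$$|r_g(h,h';\rho)-r_g(h,h';0)|\le|\rho|. \tag{9}$$

The *maximal correlation* of a copula is the supremum of $\mathrm{Corr}(f_1(U),f_2(U'))$ over nonconstant square-integrable $f_1,f_2$.

**Condition 1** For all $h,h'\in\mathcal H$ and $\rho\in[r^-,r^+]$, there is a copula $C$ with $r(h,h';C)=\rho$ and maximal correlation $|\rho|$.

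**Theorem 3** *For every finite $\mathcal H$, we have $\Delta(\mathcal H)\le\inf_ge(g)$, with equality under Condition 1. That condition holds if all the marginals are binary. It also holds if $\mathcal H=\{h\}$ and $h(1-u)=-h(u)$ almost everywhere.*

*Proof.* Given $g$ and a large $m$, let $\alpha_h\in\mathbb R^{m-1}$ be the coefficient vector of $h^{(m)}$ in the basis $\chi_1,\dots,\chi_{m-1}$, scaled to unit length. Define a rule with $n=1$ by letting $\psi_h$ be the distributional transform of $g_h(\omega,\alpha_h^{\mathsf T}Z)$.

As $m\to\infty$, the correlation of $\alpha_h^{\mathsf T}Z$ and $\alpha_{h'}^{\mathsf T}Z'$ tends to $r(h,h';C)$ uniformly in $C$, by (2). Uniform continuity of $r_g$ gives $\Delta(\mathcal H)\le e(g)$.

Conversely, assume Condition 1 and take a rule $\psi$ with error $e$. For each $\omega$, let $g_h(\omega,\cdot)$ be the nondecreasing rearrangement of $h(\psi_h(\omega,\cdot,\cdot))$, that is, its conditional quantile function composed with $\Phi$. This is a mixing scheme.

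Rearrangement preserves conditional means. So $r_g(h,h';0)$ equals $r_\psi$ at the independence copula, and $|r_g(h,h';0)|\le e$.

Let $0\le\rho\le r^+$, and take $C$ from Condition 1. Then $B(C)$ has operator norm at most $\rho$. Regard the private variables as extra normal coordinates with zero cross-covariance, and apply part 1 of Theorem 1 conditionally on $\omega$. Together with (9), this gives

$$\rho-e\le r_\psi(h,h';C)\le r_g(h,h';\rho)\le r_g(h,h';0)+\rho\le\rho+e.$$

For $r^-\le\rho\le0$, the lower bound in the same theorem gives

$$\rho+e\ge r_\psi(h,h';C)\ge r_g(h,h';\rho)\ge r_g(h,h';0)+\rho\ge\rho-e.$$

Hence $e(g)\le e$.

For binary marginals, take the $2\times2$ table with correlation $\rho$ and spread each mass uniformly over its rectangle. For centered $f_1,f_2$, this gives $\mathbb E[f_1(U)f_2(U')]=\rho\,(\int f_1h)(\int f_2h')$, so Condition 1 holds.

For a symmetric score, with probability $|\rho|$ take $U'=U$ or $U'=1-U$, according to the sign of $\rho$. Otherwise take $U'$ independent of $U$. This copula has the two required properties. □

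For Bernoulli marginals, a mixing scheme is simply a family of jointly distributed variables $S_p\in[0,1]$ with $\mathbb E[S_p]=p$, one for each success probability $p$. Writing $\Phi_\rho$ for the distribution function of $(Y,Y_\rho)$, we obtain

$$\Delta=\inf_S\ \max_{p,p'}\ \max_{r^-\le\rho\le r^+}\left|\rho-\frac{\mathbb E\big[\Phi_\rho(\Phi^{-1}(S_p),\Phi^{-1}(S_{p'}))\big]-pp'}{\sqrt{p(1-p)p'(1-p')}}\right|. \tag{10}$$

## 3 Solution methods

We describe three methods. The first attains the threshold for any finite family, the second attains it under Condition 1, and the third does not look at the marginals. Each preserves the marginals exactly.

**Method CM1: Semidefinite programming followed by a rule.** Fix a rule $\psi$, with parameters $m$ and $n$, such that $e(\psi)<\Delta(\mathcal H)+\eta/4$. Fix a multiple $N$ of $m$ with $\epsilon_N\le\eta/4$.

1. Consider nonnegative $N\times N$ tables $\nu_{ij}$ with all row and column sums $1/N$, with $\nu_{ji}=\nu_{ij}^{\mathsf T}$ and $\nu_{ii}=I/N$. Require the $dN\times dN$ matrix with entries $\nu_{ij}(a,b)-N^{-2}$ to be positive semidefinite. Minimize, to within $\eta/4$,
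$$\max_{i\ne j}\Big|T_{ij}-\sum_{a,b}\nu_{ij}(a,b)\,h_i^{(N)}(a)\,h_j^{(N)}(b)\Big|. \tag{11}$$
2. For $i\neq j$, let $C_{ij}$ be the copula that spreads $\nu_{ij}$ uniformly over its cells. Draw $n$ independent centered normal vectors whose covariance has diagonal blocks $I$ and off-diagonal blocks $B(C_{ij})$. Let $Z_i$ collect their $i$-th blocks.
3. Draw $\omega$ and independent uniforms $\xi_i$. Return $U_i=\psi_{h_i}(\omega,Z_i,\xi_i)$ and $X_i=F_i^{-1}(U_i)$.

*Proof of Theorem 2(a).* The cell probabilities of any uniform vector satisfy the constraints of step 1, since the matrix there is then the covariance of the cell indicators. By (2), the minimum of (11) is at most $\mathrm{dist}(\mathbf T)+\eta/2$.

The matrix in step 2 is obtained from that of step 1 by a congruence, using the functions $\chi_a$ viewed on $[N]$. It is therefore positive semidefinite. The output is a uniform vector with $M_{ij}=r_\psi(h_i,h_j;C_{ij})$ for $i\ne j$. The sum in (11) equals $r(h_i,h_j;C_{ij})$. The triangle inequality now gives the stated bound.

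It remains to bound the work. The independent tables lie in the relative interior of the feasible region, at inverse-polynomial distance from its boundary. The ellipsoid method thus finds an exactly feasible, nearly optimal solution in polynomial time (Grötschel et al., 1988). Fixed rational approximations of the $h^{(N)}$ suffice.

We may also assume that the rule has a finite description. Approximate each $\psi_h$ in probability by step functions on finite rational grids in $(\omega,z,\xi)$, and apply the distributional transform to restore uniformity. The resulting $\tilde\psi_h$ converge to $\psi_h$ in probability.

Since $h$ is continuous almost everywhere and the law of $h(\tilde\psi_h)$ does not change, $h(\tilde\psi_h)\to h(\psi_h)$ in $L^2$. Hence $e(\tilde\psi)\to e(\psi)$. For such a rule, steps 2 and 3 can be carried out to any fixed precision in polynomial time. □

The rule depends only on $\mathcal H$ and $\eta$. We give no bound on its size, so CM1 is mainly of theoretical interest.

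**Method CM2: NORTA with random marginals.** Fix a mixing scheme $g$. A feasible target is positive semidefinite, so we may draw $\mathbf Z\sim N(\mathbf 0,\mathbf T)$ and an independent $\omega$, and return

$$X_i=F_{i,\omega}^{-1}(\Phi(Z_i)),\qquad i=1,\dots,d.$$

Each $T_{ij}$ lies in the interval $[r^-,r^+]$ of its pair, so the error is at most $e(g)$. Under Condition 1, Theorem 3 shows that this can be made arbitrarily close to $\Delta(\mathcal H)$. Once $g$ is chosen, the only setup for a new target is one matrix factorization.

**Method CM3: A copula that ignores the marginals.** Draw independent $\mathbf Z,\mathbf Z'\sim N(\mathbf 0,\mathbf T)$ and independent uniforms $V_1,V_2$. Set $U_i$ equal to $V_1$, $1-V_1$, $V_2$ or $1-V_2$ when the signs of $(Z_i,Z_i')$ are $(+,+)$, $(-,-)$, $(+,-)$ or $(-,+)$, respectively. This uses two of the random hyperplanes of Goemans and Williamson (1995).

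**Proposition 3** *For arbitrary scores, any dimension and any feasible target, CM3 has error at most 0.392.*

*Proof.* Write $T_{ij}=\rho=\cos\pi x$, with $x\in[0,1]$. The signs of $Z_i$ and $Z_j$ differ with probability $x$. Hence $M_{ij}=(1-x)^2r^++x^2r^-$.

Suppose that $\rho\ge0$, so that $x\le1/2$, $\rho\le r^+\le1$ and $-1\le r^-\le0$. Since $\cos\pi x\ge1-2x$, we have $M_{ij}-\rho\le x^2\le1/4$.

For the other direction, the tangent at $x=1/3$ gives $\cos\pi x\le1.407-2.72x$ on $[0,1/2]$. Thus

$$\rho-M_{ij}\le x(2-x)\cos\pi x+x^2\le2.814x-5.847x^2+2.72x^3.$$

The cubic has one stationary point in $[0,1/2]$, a maximum near $x=0.306$, and its value there is below 0.392. The case $\rho\le0$ is symmetric. □

## 4 Examples

In each example, all coordinates have the same marginal. We allow NORTA to use *any* correlation matrix $\mathbf R$, however costly to find. The comparisons therefore cover every way of repairing the matrix of pairwise roots.

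Put $G_\rho(s)=\Phi_\rho(\Phi^{-1}(s),\Phi^{-1}(s))$ and $k_\rho(s)=G_\rho(s)/s$. For $|\rho|<1$, let $b=\sqrt{(1-\rho)/(1+\rho)}$. Differentiation in $s$ gives

$$G_\rho'(s)=2\Phi(b\,\Phi^{-1}(s)),\qquad k_\rho(s)=\int_0^12\Phi(b\,\Phi^{-1}(st))\,dt. \tag{12}$$

Thus $G_\rho$ is convex, $k_\rho$ is increasing, and $k_\rho(s)\to0$ as $s\to0$.

**Symmetric marginals.** For a fair coin, convexity of $G_\rho$ shows that mixing can only raise the correlation in (10) above $(2/\pi)\arcsin\rho$. Since the largest error without mixing is attained at a negative $\rho$, mixing does not help, and

$$\Delta=\max_{0\le\rho\le1}\Big(\rho-\frac2\pi\arcsin\rho\Big)=0.2105\ldots$$

For any symmetric score, the scheme $g(\omega,y)=|h(\omega)|\,\mathrm{sign}(y)$, with $\omega$ uniform, has the same correlation function as the fair coin. So the fair coin has the largest threshold among symmetric scores.

**Rare counts.** Define $\varphi(s)=\max_{0\le\rho\le1}(\rho-k_\rho(s))$. This function is continuous and nonincreasing, tends to 1 as $s\to0$, and satisfies $\varphi(1/2)\le1/2$. Let $s_0\in(0,1/2]$ be its unique fixed point. Numerically, $s_0\approx0.174$.

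The bound $s_0<0.18$ is easy to check. With $a=\Phi^{-1}(s)$, identity (13) of Avramidis et al. (2006) gives

$$1-k_\rho(s)=\frac1{2\pi s}\int_\rho^1\frac{e^{-a^2/(1+t)}}{\sqrt{1-t^2}}\,dt\le K\arccos\rho,\qquad K=\frac{e^{-a^2/2}}{2\pi s}.$$

At $s=0.18$ we have $K<0.582$, so $\varphi(0.18)\le\sqrt{1-K^2}-1+K\arcsin K<0.175$.

**Proposition 4**

*(a) For a Bernoulli marginal with mean $p\le s_0$, we have $|\Delta-s_0|\le p/(1-p)$.*

*(b) There is a target in dimension 16, feasible for every common marginal, on which every normal copula has error above 0.21 when the marginal is Bernoulli with a sufficiently small mean.*

*(c) For a Poisson marginal whose mean tends to zero, with rank or linear correlation, $\Delta\to s_0$ and the conclusion of (b) holds.*

*Proof.* Let $S\in[0,1]$ have mean $p$, and let $\tilde S$ have the size-biased law of $S$. The correlation in (10) is

$$r_g(\rho)=\frac{\mathbb E[k_\rho(\tilde S)]-p}{1-p}.$$

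It lies between $\mathbb E[k_\rho(\tilde S)]-p/(1-p)$ and $\mathbb E[k_\rho(\tilde S)]$. The feasible range of $\rho$ is $[-p/(1-p),1]$.

For the upper bound in (a), let $S=s_0$ with probability $p/s_0$, and $S=0$ otherwise. Then $\tilde S=s_0$ and $0\le r_g(0)\le s_0$. For $\rho\ge0$, we have $\rho-r_g(\rho)\le s_0+p/(1-p)$ by the definition of $s_0$, and $r_g(\rho)-\rho\le s_0$ by (9). For $\rho<0$, (9) and monotonicity in $\rho$ give $0\le r_g(\rho)-\rho\le s_0+p/(1-p)$.

For the lower bound, let $\rho_0\in(0,1)$ attain $\varphi(s_0)$, and write $k=k_{\rho_0}$ and $G=G_{\rho_0}$. We claim that the tangent to $k$ at $s_0$ lies above $k$ on $(0,1]$.

By (12), $G''(s)=2b\exp[(1-b^2)\Phi^{-1}(s)^2/2]$ with $0<b<1$. So $G'''$ is negative on $(0,1/2)$ and positive on $(1/2,1)$. Also $(s^3k'')'=s^2G'''$, and $s^3k''=s^2G''-2sG'+2G$ tends to zero at the origin. Hence $k$ is concave on $(0,s_1]$ and convex on $[s_1,1]$ for some $s_1\in[1/2,1]$.

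The tangent at $s$ has height $k(s)+(1-s)k'(s)$ at the point 1. This height is nonincreasing in $s$ on $(0,1/2]$, and at $s=1/2$ it equals $G'(1/2)=1=k(1)$. The tangent at $s_0$ thus dominates $k$ on the concave part and at both ends of the convex part. This proves the claim.

If $\mathbb E[\tilde S]\ge s_0$, the error at $\rho=0$ is at least $s_0-p/(1-p)$, because $k_0(s)=s$. Otherwise, since the tangent has positive slope, the claim gives $\mathbb E[k(\tilde S)]\le k(s_0)=\rho_0-s_0$. The error at $\rho_0$ is then at least $s_0$. This proves (a).

For (b), index the coordinates by $x\in\{0,1\}^4$, and let $T_{xy}$ be the fraction of positions at which $x$ and $y$ agree. To realize this target, draw $B_0,B_1$ independently from the marginal, choose a position $j$ uniformly, and set $X_x=B_{x_j}$.

Put $a=\Phi^{-1}(p)$. By (12) and dominated convergence, the NORTA correlation at $\rho=1-2c^2/a^2$ tends to $2\Phi(-c)$ as $p\to0$, for each fixed $c>0$. This is the limit of Hüsler and Reiss (1989). Take $c=1.24$, and recall that the NORTA correlation is nondecreasing in $\rho$.

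If some antipodal pair has $1-R_{xy}\le2c^2/a^2$, its correlation is at least $0.2149-o(1)$, while its target is 0.

Otherwise, apply the inequality of Enflo (1969) to unit vectors with Gram matrix $\mathbf R$. It says that the mean of $1-R_{xy}$ over antipodal pairs is at most four times its mean over edges. Some edge therefore has $1-R_{xy}>2(c/2)^2/a^2$. Its correlation is at most $0.5353+o(1)$, while its target is $3/4$. In both cases the error exceeds 0.21 for small $p$.

For (c), consider a Poisson marginal with mean $\mu\to0$. Its rank and linear scores are both within $o(1)$ in $L^2$ of the Bernoulli score with $p=1-e^{-\mu}$. By (2), this changes every correlation, and the error of every rule, by $o(1)$ uniformly. □

**Rare signed counts.** The last example shows that the loss from using (1) can be as large as possible.

**Proposition 5** *Let the marginal put mass $p/2$ at each of $\pm1$ and mass $1-p$ at 0, and use linear correlation. For each odd $d\ge3$, there is a feasible target on which every normal copula has error at least $1-2/d-o(1)$ as $p\to0$. For every $p\in(0,1]$ and every $d$, CM2 achieves error below 0.2106 on all feasible targets.*

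*Proof.* Delete a uniformly chosen edge of the cycle on $d$ vertices. Assign alternating signs along the remaining path, starting from a random sign. Multiply all signs by one common Bernoulli variable with mean $p$. Let $\mathbf T$ be the resulting correlation matrix. Neighbors on the cycle have $T_{ij}=-1+2/d$.

The least eigenvalue of the cycle's adjacency matrix is $-2t$, where $t=\cos(\pi/d)<1$. So every correlation matrix has a neighboring pair with $R_{ij}\ge-t$. The NORTA correlation of that pair is at least

$$\frac2p\big[G_{-t}(p/2)-G_t(p/2)\big]\ge-k_t(p/2),$$

which tends to zero by (12). The claim about CM2 follows from the first example, since the score is symmetric. □

The choice $\mathbf R=\mathbf I$ has error at most 1 on any feasible target. For linear correlation, the worst-case error of the best normal copula, over all discrete marginals and dimensions, is therefore exactly 1. Table 1 summarizes the comparison.

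Table 1: Worst-case errors over feasible targets of all dimensions.

| Marginals | Best normal copula | Methods of Section 3 |
|---|---|---|
| Common Bernoulli or Poisson, mean $\to0$ | above 0.21 | tends to $s_0\approx0.174$ |
| Common law on $\{-1,0,1\}$, $p\to0$ (linear) | tends to 1 | below 0.2106 |
| Arbitrary discrete, finite variance (linear) | 1 | at most 0.392 |

## 5 Conclusion

For every fixed finite family of marginals, we characterized the best worst-case accuracy of polynomial-time correlation matching by the two-coordinate problem (3). The upper bound is unconditional. The lower bound holds on exactly feasible targets, assumes NP ≠ RP, and rests on the constructions cited in Proposition 1.

For binary marginals, or one symmetric score, the threshold is approached by keeping the target as the normal correlation matrix and randomizing the marginals. For sparse counts, this has a smaller worst-case error than any normal copula. These are worst-case statements: when the pairwise roots do form a correlation matrix, NORTA is exact and remains the natural choice.

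Three questions remain open here: (1) whether a bounded number of normal columns suffices in (3) when Condition 1 fails; (2) what the thresholds are for Poisson and negative binomial marginals with moderate means; and (3) what the best guarantee is over all marginals at once. Unless NP = RP, our results place that last constant between 0.2105 and 0.392.

## References

Austrin, P. 2010. Towards sharp inapproximability for any 2-CSP. *SIAM Journal on Computing* **39** 2430–2463.

Austrin, P., A. Stanković. 2019. Global cardinality constraints make approximating some Max-2-CSPs harder. *Proceedings of APPROX/RANDOM 2019*.

Avramidis, A. N. 2014. Constructing discrete unbounded distributions with Gaussian-copula dependence and given rank correlation. *INFORMS Journal on Computing* **26** 269–279.

Avramidis, A. N., N. Channouf, P. L'Ecuyer. 2006. Efficient correlation matching for normal-copula dependence when univariate marginals are discrete. *Les Cahiers du GERAD* G–2006–70.

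Borell, C. 1985. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **70** 1–13.

Broadbent, A., A. B. Grilo. 2022. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *SIAM Journal on Computing* **51** 1400–1450.

Caprara, A., F. Furini, C. Gentile, L. Liberti, A. Lodi. 2026. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896.

Embrechts, P., A. McNeil, D. Straumann. 2002. Correlation and dependence in risk management: properties and pitfalls. *Risk Management: Value at Risk and Beyond*. Cambridge University Press, 176–223.

Emrich, L. J., M. R. Piedmonte. 1991. A method for generating high-dimensional multivariate binary variates. *The American Statistician* **45** 302–304.

Enflo, P. 1969. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik* **8** 103–105.

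Ghosh, S., S. G. Henderson. 2002. Chessboard distributions and random vectors with specified marginals and covariance matrix. *Operations Research* **50** 820–834.

Ghosh, S., S. G. Henderson. 2003. Behavior of the NORTA method for correlated random vector generation as the dimension increases. *ACM Transactions on Modeling and Computer Simulation* **13** 276–294.

Goemans, M. X., D. P. Williamson. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* **42** 1115–1145.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Gur, T., J. O'Connor, N. Spooner. 2024. A zero-knowledge PCP theorem. arXiv:2411.07972.

Håstad, J. 2001. Some optimal inapproximability results. *Journal of the ACM* **48** 798–859.

Hüsler, J., R.-D. Reiss. 1989. Maxima of normal random vectors: between independence and complete dependence. *Statistics & Probability Letters* **7** 283–286.

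Khot, S., G. Kindler, E. Mossel, R. O'Donnell. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* **37** 319–357.

Lewin, M., D. Livnat, U. Zwick. 2002. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *Proceedings of IPCO 2002*, 67–82.

Mossel, E., R. O'Donnell, K. Oleszkiewicz. 2010. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* **171** 295–341.

OpenAI. 2026. The Unique Games Theorem. Preprint, September 23, 2026, github.com/openai/math.

Pitowsky, I. 1991. Correlation polytopes: their geometry and complexity. *Mathematical Programming* **50** 395–414.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *Proceedings of STOC 2008*, 245–254.

Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA 2012*, 373–387.

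Ullman, J., S. Vadhan. 2011. PCPs and the hardness of generating private synthetic data. *Proceedings of TCC 2011*, 400–416.

Wang, B., R. Wang, Y. Wang. 2019. Compatible matrices of Spearman's rank correlation. *Statistics & Probability Letters* **151** 67–72.

Wang, R., Z. Zhang. 2026. The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
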